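# Near-Optimal Visual Attention at Every Budget for Nested Tracks of Bounded Scale Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the selection of $\kappa$ out of $N$ visual features to minimize the Mean Squared Error (MSE) of Visual-Inertial Navigation (VIN) over a horizon of $T$ frames. We assume that the feature tracks are nested and that the distance to each landmark changes by a bounded factor along its track. Under these assumptions we give a deterministic $(1+\epsilon)$-approximation for every budget, horizon and positive definite prior. For fixed $\epsilon$ and a fixed bound on the change of distance, the running time is polynomial in $N$, the state dimension and the numerical dynamic range of the data. The algorithm computes one list of feasible selections that approximately dominates every feasible selection in the semidefinite order, so it also handles the MSE reduction, the worst-case error and the information gain. For general priors, dropping either assumption, or allowing exponential dynamic range, makes every constant-factor approximation of the MSE NP-hard. We also show that, for uninterrupted tracks with bounded change of distance and polynomial dynamic range, polylogarithmically many reweighted features per frame approximate the full information matrix.

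## I. Introduction

A robot with limited computation can track only some of the features that its camera detects. Carlone and Karaman [2] proposed to choose them by simulating the planned motion and scoring the information matrix of the resulting trajectory estimate. When the score is the log-determinant, the objective is submodular, and greedy methods reach or approach the factor $1-1/e$ [2], [4], [5]. Mousavi and Motee [3] instead sample features by leverage scores. Their guarantee requires on the order of $T\log T/\epsilon^2$ samples and is relative to using all features.

The starting point of this paper is the work of Vafaee, Behzad, Siami, Carlone and Jadbabaie [1]. They optimize the MSE, which is not submodular, and seek guarantees relative to the best selection within the budget. Their factor for the greedy algorithm deteriorates as the spectrum of the information matrix spreads. They also identify the high rank of each feature's information matrix as the obstacle to using sensor selection methods. This leaves open whether a nearly optimal selection can be found efficiently.

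General results on experimental design do not settle this question. For rank-one measurements, $(1+\epsilon)$-approximations are known when the budget exceeds the dimension by a factor of order $1/\epsilon$ or $1/\epsilon^2$ [6], [7]. For arbitrary budgets in dimension $n$, Brown, Laddha and Singh [8] need time $N^{O(n\log n/\epsilon^2)}$. In VIN the dimension is $9T+9$. Sensor selection for Kalman filtering admits no constant-factor approximation unless P = NP [9].

The horizon also enters the known sparsification bounds. A sum of positive semidefinite (PSD) matrices has a sparsifier with $O(n/\epsilon^2)$ terms [10]. Smaller ones exist for special families, but high rank alone does not suffice [11].

We use the fact that a feature's matrix is determined by a weight, a point in $\mathbb R^3$ and a set of frames. Call the tracks *nested* if they are totally ordered by inclusion. This holds when each feature of the current image is tracked until it is first lost.

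*Our contributions*: With the accuracy and the bound on the change of distance along a track held fixed,

- we reduce the information matrices of nested tracks to rank-one matrices whose dimension does not depend on $T$ (Lemma 2).
- for nested tracks, we compute a list of selections that approximately dominates all selections within the budget, in time polynomial in the problem size and the dynamic range (Theorem 1). This gives approximation schemes for the objective of [1] and for the eigenvalue and information-gain criteria of [2] (Corollary 1).
- we construct sparsifiers with logarithmically many features for nested tracks, and polylogarithmically many per frame for arbitrary uninterrupted tracks (Theorem 2). The logarithms are of the problem size times the dynamic range.

We also show that, for general priors, none of the three restrictions in the approximation scheme can be dropped unless P = NP (Theorem 3). Greedy selection has no constant-factor guarantee even under both geometric assumptions (Proposition 2).

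To our knowledge, Corollary 1 is the first approximation scheme for this problem that covers all budgets and unbounded horizons. Its exponent is large, so it is a result about complexity and does not give a real-time method.

Several ingredients have precedents. Low-dimensional structure in feature tracks underlies the factorization method [12], and lifting points to monomials is standard for geometric coresets [13]. Carathéodory's theorem gives exact coresets for least squares and registration [14], [15]. Determinant potentials appear in online row sampling [16] and, with discounting, in linear bandits [17]. Our list is an approximate Pareto set in the sense of [18], but with one objective for every direction of the state space. Some proofs are deferred to the Appendix.

## II. Preliminaries and Problem Definition

### A. Notations

We write $[N]=\{1,\dots,N\}$ and $\max\emptyset=0$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. We write $a\approx_\delta b$ if $e^{-\delta}b\le a\le e^{\delta}b$. Running times count arithmetic operations, square roots and comparisons of real numbers.

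### B. Forward-simulation Optimization

The frames are $0,\dots,T$. The vector $x\in\mathbb R^n$ collects the state errors over the horizon and contains a position block $x_t\in\mathbb R^3$ for each frame. In [1] it also contains velocities and biases, and $n=9T+9$.

The prior $\Omega_\emptyset$ is any positive definite matrix. It can therefore include both inertial data and features carried over from earlier frames. Each feature $l\in\mathsf U=[N]$ contributes a PSD matrix $\Delta_l$. Put $\Delta_{\mathsf S}=\sum_{l\in\mathsf S}\Delta_l$ and $\Omega_{\mathsf S}=\Omega_\emptyset+\Delta_{\mathsf S}$. For a budget $\kappa\in[N]$, the problem of [1] is

$$\max_{|\mathsf S|\le\kappa} f(\mathsf S),\qquad f(\mathsf S)=\operatorname{tr}\Omega_\emptyset^{-1}-\operatorname{tr}\Omega_{\mathsf S}^{-1}.\tag{1}$$

We approximate both the maximum of $f$ and the minimum of the MSE $\operatorname{tr}\Omega_{\mathsf S}^{-1}$.

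### C. Vision Model

Let $c_t$ be the predicted camera center. Feature $l$ has a position $p_l\in\mathbb R^3$, a weight $\omega_l>0$ and a *track* $\mathsf V_l$, the set of frames in which it is observed. The weight can represent a noise level or a tracking probability. Eliminating the landmark error $q$ by a Schur complement gives

$$x^\top\Delta_lx=\omega_l\min_{q\in\mathbb R^3}\sum_{t\in\mathsf V_l}\frac{\|F_t(p_l)x+E_t(p_l)q\|^2}{r_t(p_l)^{2\nu}}.\tag{2}$$

Our upper bounds hold for both of the following models.

- *Bearing model* [1], [2]. Here $\nu=1$, $r_t(p)=\|p-c_t\|$ and $F_tx+E_tq=(p-c_t)\times(q-x_t)$.
- *Pinhole model with unknown attitude.* Let $R_t$ be the predicted attitude, let $\vartheta_t$ be the block of $x$ holding its error, and put $y=R_t^\top(p-c_t)$. Here $\nu=2$, $r_t(p)=y_3$ is the depth, and
$$F_tx+E_tq=\begin{bmatrix}y_3&0&-y_1\\0&y_3&-y_2\end{bmatrix}\big(R_t^\top(q-x_t)+y\times\vartheta_t\big).$$

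In both models, $r_t^2$ and the entries of $F_t$ and $E_t$ are polynomials in $p$ of degree at most two. We use two assumptions.

**(A1) Nested tracks.** After renumbering, $\mathsf V_1\supseteq\dots\supseteq\mathsf V_N$.

**(A2) Bounded scale change.** $r_t(p_l)\le\rho\, r_s(p_l)$ for all $l$ and all $s,t\in\mathsf V_l$.

Assumption (A1) is a restriction of [1], where visibility is checked frame by frame and a feature may reappear. Assumption (A2) does not compare different landmarks, so near and distant ones may coexist.

**Definition 1.** An instance has *dynamic range* at most $\Lambda\ge2$ if

- all $\|p_l\|$ and $\|c_t\|$ are at most $\Lambda$, and $r_t(p_l)\ge1/\Lambda$ for $t\in\mathsf V_l$;
- all weights and all eigenvalues of $\Omega_\emptyset$ lie in $[1/\Lambda,\Lambda]$;
- $\sum_{t\in\mathsf V_l}r_t(p_l)^{-2\nu}E_t(p_l)^\top E_t(p_l)\succeq I/\Lambda$ for all $l$.

The last condition quantifies the usual requirement that landmarks can be triangulated.

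Put $\Theta=nN\Lambda$. In Section III, $\rho\ge1$ and $\epsilon\in(0,1)$ are fixed, and

$$\delta=\epsilon/20,\qquad \eta=\epsilon\,\Theta^{-11}/(4N).$$

The letter $C$ denotes a constant that depends only on $\rho$ and $\epsilon$ and may change between occurrences. A number, vector or matrix is *moderate* if its norm is at most $\Theta^C$.

## III. Approximation Methods

We first state the main result. We then reduce the dimension, solve the reduced problem, and apply the same reduction to sparsification.

**Theorem 1.** *Assume (A1) and (A2). A deterministic algorithm, which does not read $\Omega_\emptyset$, computes in time $\Theta^C$ a list $\mathcal L$ of subsets of $\mathsf U$, each of size at most $\kappa$, with the following property. For every $\mathsf R\subseteq\mathsf U$ with $|\mathsf R|\le\kappa$, some $\mathsf S\in\mathcal L$ satisfies*

$$\Delta_{\mathsf R}\preceq(1+\epsilon)\Delta_{\mathsf S}+\epsilon\,\Theta^{-11}I.\tag{3}$$

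*In particular, $\Omega_{\mathsf R}\preceq(1+\epsilon)\Omega_{\mathsf S}$.*

**Corollary 1.** *Under (A1) and (A2), for each of the following criteria one can find in time $\Theta^C$ a selection of at most $\kappa$ features whose value is*

1. *at most $1+\epsilon$ times the minimum, for the MSE, the worst-case error $\lambda_{\max}(\Omega_{\mathsf S}^{-1})$, or any weighted error $\operatorname{tr}(P\Omega_{\mathsf S}^{-1})$ with $P\succeq0$;*
2. *at least $1-2\epsilon$ times the maximum, for the objective $f$ of (1) or the information gain $\log\det\Omega_{\mathsf S}-\log\det\Omega_\emptyset$.*

*Proof.* See Appendix A. ∎

### A. Reduction to Constant Dimension

The first step removes the denominators in (2).

**Lemma 1.** *Assume (A2), and suppose that all tracks contain a frame $o$. One can compute weights $w_l>0$, with $w_l$ and $1/w_l$ moderate, and matrices $\tilde F_t(p),\tilde E_t(p)$ whose entries are polynomials of degree at most $k\le C$ with moderate coefficients, such that for all $l$, $t\in\mathsf V_l$, $x$ and $q$,*

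$$w_l\|\tilde F_t(p_l)x+\tilde E_t(p_l)q\|^2\approx_\delta\omega_l\,r_t(p_l)^{-2\nu}\|F_t(p_l)x+E_t(p_l)q\|^2.$$

*Proof.* By the Weierstrass theorem, fix a polynomial $\pi$ with $\pi(z)^2\approx_\delta z^{-\nu}$ on $[\rho^{-2},\rho^2]$. It does not depend on the instance. If its degree is $m$, then $\sigma_t=r_o^{2m}\pi(r_t^2/r_o^2)$ is a polynomial in $p$ of degree at most $2m$. Take

$$\tilde F_t=\sigma_tF_t,\qquad\tilde E_t=\sigma_tE_t,\qquad w_l=\omega_l\,r_o(p_l)^{-4m-2\nu}.$$

For $t\in\mathsf V_l$, (A2) gives $w_l\sigma_t(p_l)^2\approx_\delta\omega_lr_t(p_l)^{-2\nu}$. The size bounds follow from Definition 1. ∎

For a set of frames $\mathsf V$, put $K_{\mathsf V}(p)=\sum_{t\in\mathsf V}\tilde E_t(p)^\top\tilde E_t(p)$. Lemma 1 with $x=0$ gives

$$K_{\mathsf V_l}(p_l)\succeq\Theta^{-C}I.\tag{4}$$

The next lemma separates the landmark from the state. The vectors $u_l$ do not depend on $x$, and the matrices $M_l$ depend on the feature only through its track.

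**Lemma 2.** *Assume (A1) and (A2). One can compute $d\le C$ and moderate vectors $u_1,\dots,u_N\in\mathbb R^d$ with the following property. For every unit vector $x\in\mathbb R^n$ there are $d\times d$ matrices $M_1\succeq\dots\succeq M_N\succeq0$ such that*

$$x^\top\Delta_lx\approx_\delta u_l^\top M_lu_l\quad\text{for all }l,\qquad\operatorname{tr}M_1\le\frac{\delta\eta}{4d}.$$

*Proof.* Nested tracks share a frame, so Lemma 1 applies. Stack the blocks $[\tilde E_t(p)\ \ \tilde F_t(p)x]$ for $t\in\mathsf V$ into a matrix $Z$ with four columns. If $K_{\mathsf V}(p)$ is invertible, the Schur determinant formula and the Cauchy–Binet formula give

$$\min_q\sum_{t\in\mathsf V}\|\tilde F_t(p)x+\tilde E_t(p)q\|^2=\frac{\det(Z^\top Z)}{\det K_{\mathsf V}(p)}=\frac{\sum_{\mathsf J}(\det Z_{\mathsf J})^2}{\det K_{\mathsf V}(p)}.\tag{5}$$

Here $\mathsf J$ ranges over the sets of four rows that belong to frames in $\mathsf V$.

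Let $\phi(p)$ be the vector of the $d=\binom{4k+3}{3}$ monomials of degree at most $4k$. Each minor has the form $\det Z_{\mathsf J}=\phi(p)^\top a_{\mathsf J}(x)$, where $a_{\mathsf J}(x)$ is moderate and depends on neither $p$ nor $\mathsf V$. The numerator in (5) is therefore $\phi(p)^\top\bar M_{\mathsf V}\phi(p)$, with

$$\bar M_{\mathsf V}=\sum_{\mathsf J}a_{\mathsf J}(x)a_{\mathsf J}(x)^\top.$$

Enlarging $\mathsf V$ only adds PSD terms. There are at most $(3n)^4$ terms, so $\operatorname{tr}\bar M_{\mathsf V}$ is moderate, uniformly in $x$. Set

$$u_l=\lambda\sqrt{\frac{w_l}{\det K_{\mathsf V_l}(p_l)}}\;\phi(p_l),\qquad M_l=\lambda^{-2}\bar M_{\mathsf V_l},$$

where the moderate number $\lambda$ is large enough to give the trace bound. The vectors $u_l$ are moderate by (4). ∎

The order of the matrices $M_l$ lets us compare selections without knowing $x$. For vectors $v_l\in\mathbb R^d$ and weights $s\in\mathbb R^N_{\ge0}$, define the *prefix matrices*

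$$A_i(s)=I+\sum_{l\le i}s_lv_lv_l^\top.$$

We identify a set with its indicator vector. With $M_{N+1}=0$, summation by parts gives

$$\operatorname{tr}M_1+\sum_ls_l\,v_l^\top M_lv_l=\sum_{i=1}^N\operatorname{tr}\big((M_i-M_{i+1})A_i(s)\big).\tag{6}$$

Each difference $M_i-M_{i+1}$ is PSD. Hence a semidefinite inequality between all the prefix matrices of two selections transfers to the left side of (6).

### B. Search with a Fading Memory

The dimension is now constant, but $N$ prefix inequalities must hold at once. The next proposition shows that a polynomial list still suffices. Throughout this subsection,

$$B(\mathsf P)=\sum_{l\in\mathsf P}v_lv_l^\top,\qquad W=2+\sum_l\|v_l\|^2,$$

$$D=\frac{d(d+1)}2+1,\qquad H=2+2\lfloor d\log_{1+\delta}W\rfloor.$$

**Proposition 1.** *Fix $d$ and $\delta\in(0,1/20]$, and let $v_1,\dots,v_N\in\mathbb Z^d$. In time polynomial in $N$ and $W$, Algorithm 1 lists sets of size at most $\kappa$ such that, for every $\mathsf R$ with $|\mathsf R|\le\kappa$, some listed $\mathsf S$ satisfies*

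$$A_i(\mathsf R)\preceq e^{5\delta}A_i(\mathsf S)\qquad\text{for all }i\in[N].$$

We use the following fact. If $0\prec X\preceq Y$, then all eigenvalues of $X^{-1}Y$ are at least one, and so

$$\det Y\le(1+\delta)\det X\quad\Longrightarrow\quad Y\preceq(1+\delta)X.\tag{7}$$

**Lemma 3.** *For any real vectors $v_l$, every $\mathsf R\subseteq[N]$ splits into $h\le H$ consecutive nonempty blocks $\mathsf R_1<\dots<\mathsf R_h$ such that the matrices $Y_j=I+B(\mathsf R_1\cup\dots\cup\mathsf R_j)$ satisfy $Y_j\preceq(1+\delta)Y_{j-1}$ whenever $|\mathsf R_j|>1$.*

*Proof.* Group the elements $l\in\mathsf R$ by the integer $\lfloor\log_{1+\delta}\det A_l(\mathsf R)\rfloor$. This integer is nondecreasing in $l$ and takes at most $H/2$ values. Split each group into its first element and the remainder, and apply (7). ∎

The budget is spent in units of size $g$. Set $g=1$ if $\kappa<2HD/\delta$. Otherwise set $g=\lfloor\delta\kappa/(2H)\rfloor$, which is at least $D$ and at least $\delta\kappa/(4H)$. The *price* of a set is $\operatorname{pr}(\mathsf P)=\lceil|\mathsf P|/g\rceil$. In both cases the available number of units is

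$$Q=\lfloor\kappa/g\rfloor\le2HD/\delta.\tag{8}$$

**Algorithm 1: Fading-memory search.** Call Expand$(\emptyset,I,0)$, where Expand$(\mathsf S,G,b)$ does the following.

1. Add $\mathsf S$ to the list.
2. Consider the nonempty sets $\mathsf P\subseteq\{\max\mathsf S+1,\dots,N\}$ with $b+\operatorname{pr}(\mathsf P)\le Q$. Compute one such set for each attainable triple $(\max\mathsf P,|\mathsf P|,B(\mathsf P))$.
3. Scan these sets in nondecreasing order of $\max\mathsf P$. Keep $\mathsf P$ unless a set $\mathsf P'$ of the same price, kept earlier in this scan, satisfies $B(\mathsf P)\preceq B(\mathsf P')+\delta G$.
4. For each kept $\mathsf P$, call Expand$\big(\mathsf S\cup\mathsf P,\ \tfrac12G+B(\mathsf P),\ b+\operatorname{pr}(\mathsf P)\big)$.

The memory $G$ sets the resolution at which candidates are distinguished. Halving it at each step makes the errors summable, and its determinant controls the branching.

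*Proof of Proposition 1.* Every listed set has size at most $gQ\le\kappa$. Fix $\mathsf R$ and take its blocks from Lemma 3.

*Step 1: fitting the blocks into the budget.* We claim that there are nonempty sets $\mathsf R_j'\subseteq\mathsf R_j$ with

$$B(\mathsf R_j')\succeq(1-\delta)B(\mathsf R_j),\qquad\sum_j\operatorname{pr}(\mathsf R_j')\le Q.\tag{9}$$

If $g=1$, take $\mathsf R_j'=\mathsf R_j$. Otherwise consider the polytope of vectors $z\in[0,1]^{\mathsf R_j}$ with

$$\sum_lz_lv_lv_l^\top=(1-\delta)B(\mathsf R_j),\qquad\sum_lz_l=(1-\delta)|\mathsf R_j|.$$

It contains the constant vector $1-\delta$ and is cut out by $D$ equations. It therefore has a vertex with at most $D$ fractional coordinates. The support $\mathsf R_j'$ of this vertex satisfies the first part of (9) and has at most $(1-\delta)|\mathsf R_j|+D$ elements. Since $D\le g$,

$$g\sum_j\operatorname{pr}(\mathsf R_j')\le(1-\delta)\kappa+2Hg\le\kappa,$$

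which proves the second part.

*Step 2: following the blocks.* We construct a path of calls with arguments $(\mathsf S_j,G_j)$, starting from $(\emptyset,I)$. Its $j$th kept set $\mathsf P_j$ will satisfy

$$\operatorname{pr}(\mathsf P_j)=\operatorname{pr}(\mathsf R_j'),\qquad\max\mathsf P_j\le\max\mathsf R_j',\qquad B(\mathsf R_j')\preceq B(\mathsf P_j)+\delta G_{j-1}.\tag{10}$$

Suppose that (10) holds for all earlier indices. Then $\max\mathsf S_{j-1}<\min\mathsf R_j'$, and by (9) the set $\mathsf R_j'$ is admissible in line 2. The representative of its triple is either kept or rejected in favor of a set kept earlier. In either case some kept set satisfies (10).

The recursion $G_j=G_{j-1}/2+B(\mathsf P_j)$ gives $\sum_{a<j}G_a\preceq2(I+B(\mathsf S_j))$. Summing (10) and using (9), we obtain

$$(1-\delta)Y_j\preceq(1+2\delta)\big(I+B(\mathsf S_j)\big).$$

Let $\mathsf S=\mathsf S_h$. Given $i$, let $j$ be the number of blocks contained in $[i]$. If $[i]$ meets a further block, that block has more than one element. Lemma 3 thus gives $A_i(\mathsf R)\preceq(1+\delta)Y_j$ in all cases. Also $\mathsf S_j\subseteq[i]$ by (10). Therefore

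$$A_i(\mathsf R)\preceq\frac{(1+\delta)(1+2\delta)}{1-\delta}A_i(\mathsf S)\preceq e^{5\delta}A_i(\mathsf S).$$

*Step 3: counting the calls.* Fix a call with memory $G$. For a kept set $\mathsf P$, put

$$X=G^{-1/2}B(\mathsf P)G^{-1/2},\qquad\theta(\mathsf P)=\det(I+2X)=\frac{2^d\det(G/2+B(\mathsf P))}{\det G}.$$

Then $\theta(\mathsf P)\ge1$, and the entries of $X$ are at most $\theta(\mathsf P)/2$ in absolute value.

Partition the symmetric matrices into cubes of side $\delta/d$. Two matrices in one cube differ by at most $\delta$ in spectral norm. By line 3, kept sets of equal price therefore lie in different cubes. Consequently, at most $(\theta d/\delta+2)^D\le(2d\theta/\delta)^D$ kept sets of a given price have $\theta(\mathsf P)\le\theta$. If we order these sets by $\theta(\mathsf P)$, the $i$th satisfies $(2d\,\theta(\mathsf P)/\delta)^{-2D}\le i^{-2}$.

Give the edge of the call tree that corresponds to $\mathsf P$ the weight

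$$8^{-\operatorname{pr}(\mathsf P)}\big(2d\,\theta(\mathsf P)/\delta\big)^{-2D}.$$

The edges leaving a call have total weight at most $\sum_{b\ge1}8^{-b}\sum_{i\ge1}i^{-2}<1/2$. Define the weight of a call as the product of the edge weights on its path from the root. All calls together then have weight at most $2$.

A path has at most $Q$ edges and total price at most $Q$. Along it, the product of the numbers $\theta(\mathsf P)$ telescopes. This product is at most $2^{dQ}W^d$, because $G\preceq WI$ in every call. Each call thus has weight at least $1/\Xi$, where

$$\Xi=8^Q(2d/\delta)^{2DQ}(2^QW)^{2dD}.$$

So there are at most $2\Xi$ calls. By (8), $Q=O(\log W)$, and $\Xi$ is polynomial in $W$.

Finally, $B(\mathsf P)$ has integer entries bounded by $W$. Line 2 therefore involves at most $N^2(2W+1)^D$ triples, and the subset-sum dynamic program finds a representative of each attainable one. Each call takes polynomial time. ∎

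*Proof of Theorem 1.* Round the coordinates of each $u_l$ from Lemma 2 to obtain $v_l\in\mathbb Z^d$, and run Algorithm 1. Since $W$ is moderate, the running time is $\Theta^C$.

Fix a unit vector $x$, and put $y_l=x^\top\Delta_lx$ and $\tilde y_l=v_l^\top M_lv_l$. The rounding error satisfies

$$(u_l-v_l)^\top M_l(u_l-v_l)\le d\operatorname{tr}M_1\le\delta\eta/4.$$

The triangle inequality and $(a+b)^2\le(1+\delta)a^2+(1+1/\delta)b^2$ now give

$$y_l\le e^{2\delta}\tilde y_l+\eta,\qquad\tilde y_l\le e^{2\delta}y_l+\eta.$$

Given $\mathsf R$, take $\mathsf S$ from Proposition 1. This set does not depend on $x$. By (6),

$$\sum_{l\in\mathsf R}y_l\le e^{7\delta}\Big(\eta+\sum_{l\in\mathsf S}\tilde y_l\Big)+N\eta\le e^{9\delta}\sum_{l\in\mathsf S}y_l+4N\eta.$$

Since $e^{9\delta}\le1+\epsilon$, this proves (3). The last assertion follows from $\Theta^{-11}I\preceq\Omega_\emptyset$. ∎

### C. Sparsification

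The reduction also controls how many reweighted features are needed to approximate the full information matrix. Part 2 below allows features to appear and disappear throughout a long trajectory.

**Theorem 2.** *Assume (A2). In each of the following cases one can compute, in time $\Theta^C$, weights $s_l\ge0$ with*

$$(1-\epsilon)\Omega_{\mathsf U}\preceq\Omega_\emptyset+\sum_ls_l\Delta_l\preceq(1+\epsilon)\Omega_{\mathsf U}\tag{11}$$

*and with the stated sparsity.*

1. *If (A1) holds, at most $C\log\Theta$ weights are nonzero.*
2. *If every track is an interval of frames, each frame belongs to at most $C\log^4\Theta$ tracks of nonzero weight.*

*Proof.* See Appendix B. ∎

When $N$ and $\Lambda$ are polynomial in $n$, part 1 replaces the $O(n)$ terms of the general bound [10] by $O(\log n)$, at fixed $\rho$ and $\epsilon$. The weights may exceed one. Thus (11) provides a compact surrogate for covariance queries or preconditioning. It does not say that the retained measurements alone are as accurate as the full set.

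## IV. Limits of Approximation

This section uses the bearing model with $n=9T+9$.

### A. Hardness

**Theorem 3.** *For every constant $\gamma\ge1$, approximating the minimum MSE within a factor $\gamma$, for general positive definite priors, is NP-hard in each of the following cases:*

- *(a) (A2) holds with $\rho=2$, $\Lambda$ is polynomial in $N$, and each track consists of frame $0$ and one other frame;*
- *(b) (A1) holds, and $\rho$ and $\Lambda$ are polynomial in $N$;*
- *(c) (A1) and (A2) hold with $\rho=2$, and the data are written in binary with no bound on $\Lambda$.*

Write $\|x\|_l=(x^\top\Delta_lx)^{1/2}$, and let $L\ge10$ be an integer. For each case we give a scene and vectors $h_1,\dots,h_N$, supported on the position coordinates, with

$$\Delta_l\preceq I,\qquad\|h_l\|_l\ge1,\qquad\|h_j\|_l\le5/L\quad(j\ne l).\tag{12}$$

The first condition follows by taking $q=0$ in (2), since all weights will be at most one.

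*Scene (a): reacquisition.* Take $T=N$, $c_t=(t/N,0,0)$, $p_l=(l/N,0,1)$, $\omega_l=1$ and $\mathsf V_l=\{0,l\}$. All bearings are orthogonal to $(0,1,0)$. Hence a unit displacement of a single frame $j\in\mathsf V_l$ in that direction has

$$\|x\|_l^2=\omega_l(1-1/|\mathsf V_l|).\tag{13}$$

Let $h_j$ displace frame $j$ by $(0,2,0)$. Then $\|h_j\|_j^2=2$, and $\|h_j\|_l=0$ for $l\ne j$.

*Scene (b): close passes.* Take $T=2N$, $c_0=0$, $c_{2l-1}=(lL-1,0,0)$ and $c_{2l}=(lL,0,0)$. Let $p_l=(lL,0,1)$, $\omega_l=1$ and $\mathsf V_l=\{0,\dots,2l\}$. Let $h_j$ displace frame $2j$ by $(5,0,0)$. Choosing $q=0$ shows that $\|h_j\|_l\le5/L$ for $l\ne j$.

For $l=j$, the residuals in frames $2j$, $2j-1$ and $0$ have norms at least

$$|q_1-5|,\qquad|q_1-q_3|/\sqrt2,\qquad|q_3-q_1/(jL)|/\sqrt2.$$

If the last two are below one, then $|q_1|<4$, and the first exceeds one. So $\|h_j\|_j\ge1$.

*Scene (c): decaying weights.* Use the points of scene (a), with $\mathsf V_l=\{0,\dots,l\}$ and $\omega_l=L^{-2l}$. Let $h_j$ displace frame $j$ by $(0,2L^j,0)$. By (13),

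$$\|h_j\|_l^2=0\quad(l<j),\qquad\|h_j\|_l^2=\frac{4l}{l+1}L^{-2(l-j)}\quad(l\ge j).\tag{14}$$

In scenes (a) and (c), all distances lie in $[1,\sqrt2]$. Two bearings at an acute angle $\psi$ contribute a matrix with smallest eigenvalue $1-\cos\psi$ to the last condition of Definition 1. That condition therefore holds in all three scenes when $\Lambda\ge4N^2$.

The next lemma uses the prior to embed a sparse approximation problem in any of these scenes.

**Lemma 4.** *Let $a_1,\dots,a_N,b\in\mathbb R^m$ with $\|a_l\|\le2$. Let $\alpha\ge1$ be an integer, and assume (12) with $L=10\alpha^2N^2$. Let $\mathbf e$ be the unit vector of a velocity coordinate, put $\mu=\max_l\|h_l\|$, and set*

$$\Gamma=\alpha\sum_lh_la_l^\top+\alpha^2\mu\,\mathbf e\,b^\top,\qquad\Omega_\emptyset=(I+\Gamma\Gamma^\top)^{-1}.$$

*For $\mathsf S\subseteq\mathsf U$, write $b=b_{\mathsf S}+\sum_{l\in\mathsf S}y_la_l$ with $b_{\mathsf S}$ orthogonal to every $a_l$, $l\in\mathsf S$. Then*

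$$\frac{\|b_{\mathsf S}\|^2}{1+\alpha^{-2}}\le\frac{\operatorname{tr}\Omega_{\mathsf S}^{-1}}{\alpha^4\mu^2}\le\Big(\|b_{\mathsf S}\|+\frac{1+3\sum_l|y_l|}{\alpha}\Big)^2+\frac{9nN^2}{\alpha^2}.\tag{15}$$

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.* As in [19] and [9], we reduce from Exact Cover by 3-Sets, which is NP-complete [21]. Given $N\ge\kappa$ triples in $[3\kappa]$, let $a_l$ be their indicator vectors and let $b$ be the all-ones vector.

If an exact cover $\mathsf S$ exists, then $b_{\mathsf S}=0$ and $\sum_l|y_l|=\kappa$. The middle term of (15) is then at most $25nN^2/\alpha^2$. Otherwise every feasible $\mathsf S$ misses an element, so $\|b_{\mathsf S}\|\ge1$ and the middle term is at least $1/2$. Choose the least integer $\alpha$ with $\alpha^2>50\gamma nN^2$. A $\gamma$-approximation then distinguishes the two cases.

All data are rational and have polynomial bit length. The eigenvalues of the prior lie in $[(1+\|\Gamma\|^2)^{-1},1]$. In scenes (a) and (b) we have $\mu\le5$, so $\Lambda$ and $\rho$ are polynomial in $N$. ∎

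### B. Greedy Selection and Output Size

**Proposition 2.** *Among instances satisfying (A1) and (A2) with $\rho=2$, the following hold.*

1. *With $N=T=3$, $\kappa=2$, general priors and growing $\Lambda$, the greedy algorithm of [1] can be worse than optimal by an arbitrarily large factor, both for $f$ and for the MSE.*
2. *There are an absolute constant $c>0$ and arbitrarily large instances on which, for $\epsilon\le1/2$, every list as in Theorem 1 has at least $\Theta^{c}$ members, and every solution of (11) has at least $c\log\Theta$ nonzero weights.*

*Proof.* For part 1 we embed a suppressor-variable example from regression (see [20]) in scene (c). For a small $\theta>0$, take

$$b=(1,0,0),\quad a_1=(\theta,1,0),\quad a_2=(0,1,0),\quad a_3=(2\theta,0,1).$$

As $\alpha\to\infty$, (15) shows that the normalized MSE tends to $\|b_{\mathsf S}\|^2$ and the normalized $f$ tends to $1-\|b_{\mathsf S}\|^2$. The limiting gains of the singletons are $\theta^2/(1+\theta^2)$, $0$ and $4\theta^2/(1+4\theta^2)$. Greedy therefore starts with feature 3. Both pairs containing this feature have $\|b_{\mathsf S}\|^2\ge1/(1+5\theta^2)$, while $b_{\{1,2\}}=0$.

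For part 2, use scene (c) with $L=10$, $N$ even, $\kappa=N/2$ and $\Omega_\emptyset=10^{-2N-2}I$. We may take $\Lambda=10^{2N+2}$, so $\log\Theta=O(N)$. By (14),

$$2\le\|h_j\|_j^2\le4,\qquad h_j^\top\Omega_{\mathsf U\setminus\{j\}}h_j\le\tfrac4{100}+\tfrac4{99}<0.1.$$

Hence $\Omega_{\mathsf R}\preceq2\Omega_{\mathsf S}$ forces $\mathsf R\subseteq\mathsf S$, and the list must contain all $\binom N{N/2}$ sets of size $\kappa$.

Testing the upper bound of (11) on $h_l$ gives $s_l\le4$ for every $l$. If $s_j=0$, the middle form in (11) is then below $0.4$ at $h_j$, while the lower bound requires at least $1$. So all $N$ weights are nonzero. ∎

## V. Concluding Remarks

For nested tracks with bounded scale change and polynomial dynamic range, MSE-based feature selection can be approximated to any fixed accuracy in polynomial time, at every budget and horizon. The reason is that eliminating a landmark produces a sum of squared minors. This sum has bounded degree in the landmark position and grows with the track.

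The results have two limitations. First, the constant $C$ is very large, and we have not implemented the algorithm. Second, the hard instances and the greedy counterexample use specially constructed priors, so they say nothing about purely inertial ones. Three directions remain open:

- *Inertial priors:* decide whether their Markov structure allows (A1) or (A2) to be removed.
- *Dependence on accuracy:* decide whether the exponent of $\Theta$ can be made independent of $\epsilon$ for a single criterion.
- *Long trajectories:* close the gap between $\log\Theta$ and $\log^4\Theta$ features per frame for interval tracks.

## Appendix: Missing Proofs

### A. Proof of Corollary 1

Return the best member of $\mathcal L$. Let $\mathsf R$ be optimal, and let $\mathsf S$ satisfy (3). Part 1 follows from $\Omega_{\mathsf S}^{-1}\preceq(1+\epsilon)\Omega_{\mathsf R}^{-1}$.

For part 2, write either objective as $\Phi(\Delta_{\mathsf S})$. The function $\Phi$ is concave and monotone on the PSD cone, and $\Phi(0)=0$. Its gradient at $\Delta$ is $(\Omega_\emptyset+\Delta)^{-2}$ or $(\Omega_\emptyset+\Delta)^{-1}$, and both are at most $\Lambda^2I$. Hence (3) gives

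$$\Phi(\Delta_{\mathsf R})\le(1+\epsilon)\Phi(\Delta_{\mathsf S})+\epsilon n\Lambda^2\Theta^{-11}.\tag{16}$$

It remains to bound the optimum from below. Fix a feature $l$. In both models, each matrix $r_t^{-\nu}E_t$ with $t\in\mathsf V_l$ has rank two, and its nonzero singular values are at least $1/(2\Lambda)$. Definition 1 then forces $|\mathsf V_l|\ge2$.

The Jacobian of the normalized residuals with respect to the observed positions is block diagonal, with blocks $-r_t^{-\nu}E_t$. Its range has dimension at least four. The range therefore contains a unit vector orthogonal to the three columns of the landmark Jacobian. This vector has a preimage $x$ with $\|x\|\le2\Lambda$, and (2) gives $x^\top\Delta_lx=\omega_l\ge1/\Lambda$.

It follows that $\Delta_l\succeq zz^\top/(4\Lambda^3)$ for a top unit eigenvector $z$. On the segment from $0$ to $zz^\top/(4\Lambda^3)$, the gradient of $\Phi$ is at least $(2\Lambda)^{-2}I$. Thus

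$$\Phi(\Delta_{\mathsf R})\ge\Phi(\Delta_l)\ge\frac1{16\Lambda^5}\ge n\Lambda^2\Theta^{-11}.$$

Substituting in (16) gives $\Phi(\Delta_{\mathsf S})\ge\frac{1-\epsilon}{1+\epsilon}\Phi(\Delta_{\mathsf R})\ge(1-2\epsilon)\Phi(\Delta_{\mathsf R})$. ∎

### B. Proof of Theorem 2

Call a set of features a *two-chain class* if it has moderate vectors $u_l\in\mathbb R^d$, with $d\le C$, and two orderings with the following property. For every unit $x$ there are PSD matrices $M_l^-$ and $M_l^+$, of trace at most $\eta$, with

$$x^\top\Delta_lx\approx_{4\delta}u_l^\top(M_l^-+M_l^+)u_l,\tag{17}$$

where $M_l^-$ is nonincreasing along the first ordering and $M_l^+$ along the second.

*Step 1: sparsifying one class.* Apply Lemma 3 to the whole class, with vectors $u_l$, in each ordering. Take a basic feasible solution $s\ge0$ of the equations

$$\sum_{l\in\mathsf R_j}s_lu_lu_l^\top=\sum_{l\in\mathsf R_j}u_lu_l^\top,$$

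imposed for every block of both orderings. The system is satisfied by $s=\mathbf 1$, and a basic solution has at most $2HD\le C\log\Theta$ nonzero entries.

In either ordering, $A_i(s)=A_i(\mathbf 1)$ at the ends of blocks. Inside block $j$, both matrices lie between $Y_{j-1}$ and $Y_j\preceq(1+\delta)Y_{j-1}$. So each is always at most $1+\delta$ times the other. Apply (6) to both chains and use (17). With sums taken over the class, this gives

$$\sum s_l\Delta_l\preceq e^{9\delta}\sum\Delta_l+\eta I,\qquad\sum\Delta_l\preceq e^{9\delta}\sum s_l\Delta_l+\eta I.$$

If $\mathsf U$ is partitioned into such classes, adding these inequalities proves (11), because $N\eta I\preceq\epsilon\Omega_\emptyset$. Under (A1), Lemma 2 shows that $\mathsf U$ is a single class, with $M_l^-=0$. This proves part 1.

*Step 2: grouping interval tracks.* Form one group from the tracks that contain the middle frame, and recurse on the tracks lying entirely on either side of it. Each frame meets tracks from at most $1+\log_2(T+1)$ groups. For part 2 it now suffices to split a group with a common frame $o$ into $C\log^2\Theta$ two-chain classes.

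Apply Lemma 1 to the group. Let $\phi(p)$ now list the monomials of degree at most $7k$, and put $\Psi(p)=\phi(p)\otimes I_3$. We can write $\tilde E_t(p)=\bar E_t\Psi(p)$, where $\bar E_t$ is moderate and independent of $p$. Then

$$K_{\mathsf V}(p)=\Psi(p)^\top\bar K_{\mathsf V}\Psi(p),\qquad\bar K_{\mathsf V}=\sum_{t\in\mathsf V}\bar E_t^\top\bar E_t.$$

By (4), there is $\tau>0$, with $1/\tau$ moderate, such that $2\tau\Psi(p_l)^\top\Psi(p_l)\preceq\delta K_{\mathsf V_l}(p_l)$ for all $l$.

Split each track into $\mathsf V_l^-$, its frames $t\le o$, and $\mathsf V_l^+$, its frames $t>o$. Each of these two families is nested. Classify the features by the pair of integers

$$\big\lfloor\log_{1+\delta}\det\big(I+\bar K_{\mathsf V_l^\pm}/\tau\big)\big\rfloor.$$

The matrices have constant size and are moderate, so there are at most $C\log^2\Theta$ classes.

Fix a class, and let $\mathsf V_\circ$ be the intersection of its tracks. By nestedness, each half of $\mathsf V_\circ$ equals the corresponding half of some track in the class. Applying (7) to both halves gives $\bar K_{\mathsf V_l}\preceq(1+\delta)(2\tau I+\bar K_{\mathsf V_\circ})$. Therefore

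$$K_{\mathsf V_\circ}(p_l)\succeq(1-2\delta)K_{\mathsf V_l}(p_l).\tag{18}$$

*Step 3: verifying (17).* Fix a unit $x$. Let $q_\circ(p)$ minimize $\sum_{t\in\mathsf V_\circ}\|\tilde F_t(p)x+\tilde E_t(p)q\|^2$, and put $z_t(p)=\tilde F_t(p)x+\tilde E_t(p)q_\circ(p)$ for every frame $t$. Let $z$ and $\tilde E$ be the stacks of $z_t(p_l)$ and $\tilde E_t(p_l)$ over $t\in\mathsf V_l$. The minimum over the whole track is

$$\min_q\|z+\tilde Eq\|^2=\|z\|^2-\max_{\|\tilde Eq\|\le1}(z^\top\tilde Eq)^2.$$

By the normal equations, the frames in $\mathsf V_\circ$ contribute zero in total to $z^\top\tilde Eq$. By (18), the part of $\tilde Eq$ outside $\mathsf V_\circ$ has squared norm at most $2\delta$. The minimum thus lies between $(1-2\delta)\|z\|^2$ and $\|z\|^2$. With Lemma 1,

$$x^\top\Delta_lx\approx_{4\delta}w_l\sum_{t\in\mathsf V_l}\|z_t(p_l)\|^2.$$

By Cramer's rule, the entries of $\det K_{\mathsf V_\circ}(p)\,z_t(p)$ are polynomials in $p$ of degree at most $7k$. This vector therefore equals $Z_t\phi(p)$ for a moderate matrix $Z_t$, which depends on $x$ and the class but not on $l$. Now (17) holds with

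$$u_l=\frac{\lambda\sqrt{w_l}\,\phi(p_l)}{\det K_{\mathsf V_\circ}(p_l)},\qquad M_l^\pm=\lambda^{-2}\sum_{t\in\mathsf V_l^\pm}Z_t^\top Z_t,$$

where the moderate number $\lambda$ is large enough to give the trace bound. The vectors $u_l$ are moderate by (4) and (18). The two orderings are by decreasing $\mathsf V_l^-$ and by decreasing $\mathsf V_l^+$. ∎

### C. Proof of Lemma 4

We use the identities

$$x^\top\Omega_\emptyset x=\min\{\|\xi\|^2+\|\zeta\|^2:x=\Gamma\xi+\zeta\},$$

$$(\Omega_{\mathsf S}^{-1})_{ii}=\max\{x_{[i]}^2:x^\top\Omega_{\mathsf S}x\le1\},$$

where $x_{[i]}$ is the $i$th scalar coordinate. By (12) we have $\mu\ge1$. Since $\Delta_l\mathbf e=0$, (12) also gives, for $\|\xi\|\le1$,

$$\big\|\Gamma\xi-\alpha(a_l^\top\xi)h_l\big\|_l\le\frac{10\alpha N}{L}=\frac1{\alpha N}.\tag{19}$$

For the lower bound we may assume $b_{\mathsf S}\ne0$. Take $\xi=b_{\mathsf S}/\|b_{\mathsf S}\|$ and $x=\Gamma\xi$. Then $a_l^\top\xi=0$ for $l\in\mathsf S$, so (19) gives $x^\top\Omega_{\mathsf S}x\le1+\alpha^{-2}$. Also $\mathbf e^\top x=\alpha^2\mu\|b_{\mathsf S}\|$. The diagonal entry of $\Omega_{\mathsf S}^{-1}$ that corresponds to $\mathbf e$ already gives the lower bound.

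For the upper bound, let $x^\top\Omega_{\mathsf S}x\le1$, and write $x=\Gamma\xi+\zeta$ with $\|\xi\|,\|\zeta\|\le1$. For $l\in\mathsf S$, (12) and (19) give

$$1\ge\|x\|_l\ge\alpha|a_l^\top\xi|-2.$$

Hence $|a_l^\top\xi|\le3/\alpha$, and

$$|\mathbf e^\top x|\le\alpha^2\mu\Big(\|b_{\mathsf S}\|+\frac3\alpha\sum_l|y_l|\Big)+1.$$

Every other coordinate of $x$ has absolute value at most $2\alpha N\mu+1\le3\alpha N\mu$. Summing the squares of these bounds and dividing by $\alpha^4\mu^2$ proves (15). ∎
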